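\documentclass{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lap}{\mathrm{Lap}}
\newcommand{\up}{\mathrm{up}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Short Proof of the Gaussian--Semicircle Law\\
for Dense Linial--Meshulam Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $q\geq 0$ and $p\in(0,1)$, and put $\eta=p(1-p)$. Dong recently showed
that the empirical eigenvalue distribution of the standardized up Laplacian
of the Linial--Meshulam complex $Y_{q+1}(n,p)$ converges weakly, almost
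surely, to $\mathcal N(0,\eta)\boxplus\SC((q+1)\eta)$. We give a short proof
of this theorem by applying the Schur complement formula to a single row.
The proof involves no combinatorial enumeration, and it treats graphs and
higher-dimensional complexes at once.
\end{abstract}

\tableofcontents

\section{Introduction}

The random complex $Y_{q+1}(n,p)$ of Linial and Meshulam \cite{LM} and of
Meshulam and Wallach \cite{MW} has $n$ vertices, contains all simplices of
dimension at most $q$, and contains each $(q+1)$-simplex independently with
probability $p$. For $q=0$ it is the Erd\H{o}s--R\'enyi graph.

Bryc, Dembo and Jiang \cite{BDJ} found the free convolution of a Gaussian and
a semicircle law as the limiting \emph{empirical eigenvalue distribution}
(EED) of Laplacians built from Wigner matrices. Ding and Jiang \cite{DJ}
obtained it for random graphs. In higher dimensions, Gundert and Wagner
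\cite{GW} studied the concentration of the eigenvalues, Knowles and Rosenthal
\cite{KR} proved a semicircle law for the adjacency matrix when the degrees
are large, and Kanazawa \cite{Ka} studied Laplacian EEDs when the expected
degree is bounded.

For fixed $q\geq0$ and $p\in(0,1)$, Dong \cite[Theorem 3.2]{Dong} determined
the limit for the standardized up Laplacian
\[
W_n=\frac{L_q^{\up}-\EE[L_q^{\up}]}{\sqrt n}.
\]
Almost surely, its EED converges weakly to
\[
\mu_{\lap}=\mathcal N(0,\eta)\boxplus\SC\bigl((q+1)\eta\bigr),
\qquad \eta=p(1-p).
\]
Dong's proof, the only earlier one we know for $q\geq1$, uses the moment
method. It reduces the trace expansion to pairings, determines the signs of the
leading terms, counts embeddings into a Johnson graph, and matches the result
with a chord diagram formula for the moments of $\mu_{\lap}$. A second count
bounds the variance. That bound is not summable for $q=0$, and this case is
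quoted from \cite{DJ}.

We prove the same theorem without these steps. Write $W=W_n$ and
$G=(W-z)^{-1}$ with $\Im z>0$, and fix a $q$-simplex $\sigma$. The
$(q+1)$-simplices containing $\sigma$ have no other $q$-face in common, so their
boundaries become orthogonal once the coordinate $\sigma$ is removed. This
orthogonality turns the Schur complement formula into
\begin{equation}\label{eq:intro}
G_{\sigma\sigma}\approx
\Bigl(W_{\sigma\sigma}-z-\frac{\eta}{n}\sum_{\rho\sim\sigma}G_{\rho\rho}\Bigr)^{-1},
\end{equation}
where the sum is over the neighbors of $\sigma$. Both parts of $\mu_{\lap}$ are
visible here. The entry $W_{\sigma\sigma}$ is a centered and scaled binomial
variable, which gives the Gaussian of variance $\eta$. There are about $(q+1)n$
neighbors, which gives the semicircle of variance $(q+1)\eta$. Besides standard
facts on resolvents and Stieltjes transforms, we use only the central limit
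theorem, McDiarmid's inequality, and the equation that describes free
convolution with a semicircle law. Dong's moment formula
\cite[Theorem 3.1]{Dong} is a separate result, which we neither use nor
reprove.

The resolvent method goes back to Pastur \cite{Pa}, and we borrow two ideas
from its application to graph Laplacians. Bordenave, Caputo and Chafa\"i
\cite[Section 2.5]{BCC} make a minor independent of the removed row by a
diagonal perturbation of small norm; see also \cite{OYZ}. Huang and Landon
\cite{HL} compare each diagonal entry of the resolvent with an explicit function
of the corresponding degree. For complexes, Linial and Peled
\cite[Section 4.1]{LP} use the block structure around a simplex to derive a
resolvent recursion on the tree-like local limit of the sparse model. What we
add is that in the dense model the orthogonality above carries the graph
argument to every dimension, with no passage to a tree.

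Section~\ref{sec:prelim} fixes notation and states the standard tools.
Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} proves it.

\section{Preliminary}\label{sec:prelim}

Throughout, $q\geq0$ and $p\in(0,1)$ are fixed, $n\geq q+2$, and $z$ is a fixed
complex number with $y=\Im z>0$. Constants in $O(\cdot)$ may depend on $q$, $p$
and $z$. For random variables depending on $n$, we write
\[
X\approx Y\quad\text{if}\quad \EE|X-Y|\to0\ \text{ as } n\to\infty.
\]

\subsection{Linial--Meshulam model}

Let $\Delta_j$ be the set of $j$-simplices, that is, of $(j+1)$-element subsets
of $[n]=\{1,\dots,n\}$. Put
\[
N=|\Delta_q|=\binom n{q+1},\qquad d=n-q-1.
\]
Two simplices $\rho,\sigma\in\Delta_q$ are \emph{neighbors}, written
$\rho\sim\sigma$, if $\rho\cup\sigma\in\Delta_{q+1}$. Each $\sigma\in\Delta_q$
lies in $d$ members of $\Delta_{q+1}$ and has $(q+1)d$ neighbors.

The boundary of $\tau=\{v_0<\dots<v_{q+1}\}$ is
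$b_\tau=\sum_j(-1)^je_{\tau\setminus\{v_j\}}\in\mathbb R^{\Delta_q}$, so
$\|b_\tau\|^2=q+2$. These vectors are the columns of the boundary matrix
$B_{q+1}$. With independent $\operatorname{Bernoulli}(p)$ variables $\xi_\tau$,
the up Laplacian is $L_q^{\up}=\sum_\tau\xi_\tau b_\tau b_\tau^\top$. Hence
\[
W=W_n=\sum_{\tau\in\Delta_{q+1}}x_\tau b_\tau b_\tau^\top,
\qquad x_\tau=\frac{\xi_\tau-p}{\sqrt n}.
\]
The $x_\tau$ are i.i.d.\ with $\EE x_\tau=0$, $\EE x_\tau^2=\eta/n$ and
$|x_\tau|\leq n^{-1/2}$.

The space $\im B_{q+1}$ has dimension $N_q=\binom{n-1}{q+1}=Nd/n$, because the
$b_\tau$ with $1\in\tau$ form a basis. Indeed, they span because the boundary of
a boundary is zero, and each is the only one of them that is nonzero at
$\tau\setminus\{1\}$.

\subsection{Random matrix theory}

Let $\mu_{W_n}$ be the EED of $W$ restricted to $\im B_{q+1}$, that is, the
uniform measure on the $N_q$ eigenvalues of this restriction, counted with
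multiplicity. Let $\nu_n$ be the EED of the full $N\times N$ matrix. Since $W$
vanishes on $(\im B_{q+1})^\perp$,
\begin{equation}\label{eq:kernel}
\nu_n=\Bigl(1-\frac{q+1}n\Bigr)\mu_{W_n}+\frac{q+1}n\,\delta_0 .
\end{equation}

The Stieltjes transform of a probability measure $\mu$ on $\mathbb R$ is
$m_\mu(z)=\int(\lambda-z)^{-1}\,d\mu(\lambda)$. It has positive imaginary part.
We write
\[
G=(W-z)^{-1},\qquad m_n(z)=m_{\nu_n}(z)=\frac1N\tr G.
\]
We use three standard facts.

\paragraph{Resolvent bounds.}
For real symmetric matrices $A,A'$ we have $\|(A-z)^{-1}\|\leq1/y$ and
$(A-z)^{-1}-(A'-z)^{-1}=(A-z)^{-1}(A'-A)(A'-z)^{-1}$. Therefore
\begin{equation}\label{eq:resolvent}
\|(A-z)^{-1}-(A'-z)^{-1}\|\leq y^{-2}\|A-A'\|,
\end{equation}
both for the operator norm $\|\cdot\|$ and for the Hilbert--Schmidt norm
$\|\cdot\|_{\HS}$.

\paragraph{Continuity theorem.}
If $\mu_n,\mu$ are probability measures and $m_{\mu_n}\to m_\mu$ on a set with an
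accumulation point in the open upper half-plane, then $\mu_n\to\mu$ weakly (cf.\
\cite{GH}). Indeed, by the identity theorem every vague subsequential limit has
Stieltjes transform $m_\mu$, and so equals $\mu$.

\paragraph{McDiarmid's inequality \cite{McD}.}
Let $F$ be a real function of $k$ independent variables, and suppose that
changing any one variable changes $F$ by at most $c$. Then
$\Pr(|F-\EE F|\geq\epsilon)\leq2\exp(-2\epsilon^2/(kc^2))$ for all $\epsilon>0$.

\subsection{Free convolution with a semicircle law}

Let $\SC(t)$ be the centered semicircle law of variance $t>0$. For every
probability measure $\gamma$ on $\mathbb R$, the Stieltjes transform $m$ of
$\gamma\boxplus\SC(t)$ satisfies
\begin{equation}\label{eq:pastur}
m(z)=\int\frac{d\gamma(\lambda)}{\lambda-z-t\,m(z)},\qquad \Im z>0;
\end{equation}
see Biane \cite{Bi}. This is the analytic form of the rule that $R$-transforms
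add under $\boxplus$, since the $R$-transform of $\SC(t)$ is $w\mapsto tw$. From
now on
\[
\gamma=\mathcal N(0,\eta),\qquad t=(q+1)\eta,
\]
so that $m$ is the Stieltjes transform of $\mu_{\lap}$.

\section{Main Result}\label{sec:main}

\begin{theorem}[{Dong \cite[Theorem 3.2]{Dong}}]\label{thm:main}
Fix an integer $q\geq0$ and $p\in(0,1)$, and put $\eta=p(1-p)$. With probability
one, the EED $\mu_{W_n}$ of the standardized up Laplacian of $Y_{q+1}(n,p)$ on
$\im B_{q+1}$ converges weakly, as $n\to\infty$, to
\[
\mu_{\lap}=\mathcal N(0,\eta)\boxplus\SC\bigl((q+1)\eta\bigr).
\]
\end{theorem}

The complexes for different $n$ may be placed on a common probability space in
any way.

\section{Proof of the limiting eigenvalue distribution}\label{sec:proof}

We find the limit of $\EE\,m_n(z)$ in Section~\ref{sec:mean} and show that
$m_n(z)$ is concentrated in Section~\ref{sec:conc}. The theorem follows in
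Section~\ref{sec:end}.

\subsection{Limit of the Stieltjes transform}\label{sec:mean}

\begin{proposition}[Mean]\label{prop:mean}
If $y>\sqrt t$, then $\EE\,m_n(z)\to m(z)$.
\end{proposition}

We begin with the symmetry of the model. A permutation $\pi$ of $[n]$ acts on
$\mathbb R^{\Delta_q}$ by a signed permutation matrix, which sends $e_\sigma$ to
$\pm e_{\pi\sigma}$ and $b_\tau$ to $\pm b_{\pi\tau}$. Conjugation by this matrix
preserves the law of $W$. So the law of $(W_{\sigma\sigma},G_{\sigma\sigma})$ is
the same for all $\sigma$, and the law of $|G_{\rho\rho'}|$ is the same for all
pairs $\rho\sim\rho'$. Since
$\sum_{\rho'}|G_{\rho\rho'}|^2\leq\|G\|^2\leq y^{-2}$ and $\rho$ has $(q+1)d$
neighbors,
\begin{equation}\label{eq:offdiag}
\EE|G_{\rho\rho'}|^2=O(1/n)\qquad\text{for }\rho\sim\rho'.
\end{equation}

Fix $\sigma=\{1,\dots,q+1\}$. The first lemma is the precise form of
\eqref{eq:intro}.

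\begin{lemma}\label{lem:row}
We have $G_{\sigma\sigma}=(W_{\sigma\sigma}-z-S)^{-1}$, where $\Im S\geq0$ and
\[
S\approx\frac\eta n\sum_{\rho\sim\sigma}G_{\rho\rho}.
\]
\end{lemma}

\begin{proof}
For each of the $d$ vertices $v\notin\sigma$, write
\[
x_v=x_{\sigma\cup\{v\}},\qquad b_{\sigma\cup\{v\}}=\pm(e_\sigma+u_v).
\]
The vector $u_v$ has entries $\pm1$ at the $q+1$ neighbors of $\sigma$ that
contain $v$, and is zero elsewhere. The supports of the $u_v$ thus partition the
neighbors of $\sigma$. In particular, the matrix $U$ with columns $u_v$ satisfies
\[
U^\top U=(q+1)I_d,\qquad \|U\|^2=q+1.
\]
Put $x=(x_v)_{v\notin\sigma}$ and
\[
a=Ux,\qquad K=U\operatorname{diag}(x)U^\top,\qquad
W^\circ=\sum_{\tau\not\supset\sigma}x_\tau b_\tau b_\tau^\top,\qquad
G^\circ=(W^\circ-z)^{-1}.
\]
Then $G^\circ$ is independent of $x$, and
\[
W=W_{\sigma\sigma}e_\sigma e_\sigma^\top+e_\sigma a^\top+a e_\sigma^\top+(W^\circ+K).
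\]
Here $a_\sigma=0$, and row and column $\sigma$ of $W^\circ+K$ vanish. The Schur
complement formula therefore gives the stated expression for $G_{\sigma\sigma}$,
with
\[
S=a^\top(W^\circ+K-z)^{-1}a .
\]
Since $a$ is real and $W^\circ+K$ is real symmetric, $\Im S\geq0$. It remains to
check that
\[
S\overset{\rm(i)}{\approx}a^\top G^\circ a
\overset{\rm(ii)}{\approx}\frac\eta n\tr(U^\top G^\circ U)
\overset{\rm(iii)}{\approx}\frac\eta n\tr(U^\top GU)
\overset{\rm(iv)}{\approx}\frac\eta n\sum_{\rho\sim\sigma}G_{\rho\rho}.
\]

(i) As $|x_v|\leq n^{-1/2}$, we have $\|a\|^2\leq q+1$ and
$\|K\|\leq(q+1)n^{-1/2}$. By \eqref{eq:resolvent} the difference is
$O(n^{-1/2})$.

(ii) The symmetric $d\times d$ matrix $M=U^\top G^\circ U$ is independent of $x$
and has norm $O(1)$, so $\|M\|_{\HS}^2=O(n)$. The products $x_vx_w$ with
$v\leq w$ are pairwise uncorrelated and have variance at most $n^{-2}$. Given
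$M$, the sum $a^\top G^\circ a=\sum_{v,w}M_{vw}x_vx_w$ thus has mean
$\frac\eta n\tr M$ and variance at most $2n^{-2}\|M\|_{\HS}^2=O(1/n)$.

(iii) The matrix $W-W^\circ=\sum_{\tau\supset\sigma}x_\tau b_\tau b_\tau^\top$ is
a sum of $d$ independent centered terms, so
$\EE\|W-W^\circ\|_{\HS}^2=d\,\frac\eta n\,(q+2)^2=O(1)$. By Cauchy--Schwarz and
\eqref{eq:resolvent},
\[
\frac1n\,\EE\bigl|\tr\bigl(U^\top(G-G^\circ)U\bigr)\bigr|
\leq\frac{\sqrt d}{n}\,\|U\|^2\,\EE\|G-G^\circ\|_{\HS}=O(n^{-1/2}).
\]

(iv) Expand $\tr(U^\top GU)=\sum_vu_v^\top Gu_v$. The diagonal entries of $G$
contribute exactly $\sum_{\rho\sim\sigma}G_{\rho\rho}$. The other $q(q+1)d$ terms
have the form $\pm G_{\rho\rho'}$, where $\rho,\rho'$ are distinct faces of some
$\sigma\cup\{v\}$ and hence neighbors. By \eqref{eq:offdiag}, each has expected
modulus $O(n^{-1/2})$.
\end{proof}

The second lemma is a law of large numbers for the degrees of the neighbors of
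$\sigma$.

\begin{lemma}\label{lem:degrees}
If $f:\mathbb R\to\mathbb C$ is bounded and Lipschitz, then
\[
\EE f(W_{\sigma\sigma})\to\int f\,d\gamma
\qquad\text{and}\qquad
\frac\eta n\sum_{\rho\sim\sigma}f(W_{\rho\rho})\approx t\int f\,d\gamma .
\]
\end{lemma}

\begin{proof}
Each $W_{\rho\rho}=\sum_{\tau\supset\rho}x_\tau$ is a centered
$\operatorname{Binomial}(d,p)$ variable divided by $\sqrt n$, so the first claim
is the central limit theorem. As $\sigma$ has $(q+1)d$ neighbors, the left side
of the second claim has mean tending to $t\int f\,d\gamma$.

For $\rho\neq\rho'$, the sums $W_{\rho\rho}$ and $W_{\rho'\rho'}$ share at most
one term. Deleting it from $W_{\rho\rho}$ makes them independent and changes
$f(W_{\rho\rho})$ by $O(n^{-1/2})$. So $f(W_{\rho\rho})$ and $f(W_{\rho'\rho'})$
have covariance $O(n^{-1/2})$, and the left side of the second claim has variance
$O(n^{-1/2})$.
\end{proof}

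\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Write $m=m(z)$ and let
\[
f(\lambda)=\frac1{\lambda-z-tm},\qquad
\delta_n=\EE\bigl|G_{\sigma\sigma}-f(W_{\sigma\sigma})\bigr| .
\]
Since $\Im m>0$, the function $f$ is bounded and Lipschitz, and
$\int f\,d\gamma=m$ by \eqref{eq:pastur}. By symmetry, replacing every
$G_{\rho\rho}$ by $f(W_{\rho\rho})$ changes
$\frac\eta n\sum_{\rho\sim\sigma}G_{\rho\rho}$ by at most
$\frac\eta n(q+1)d\,\delta_n\leq t\delta_n$ in $L^1$. Lemmas~\ref{lem:row} and
\ref{lem:degrees} therefore give
\[
\EE|S-tm|\leq t\delta_n+o(1).
\]
Both $z+S$ and $z+tm$ have imaginary part at least $y$, so
\[
\delta_n
=\EE\left|\frac1{W_{\sigma\sigma}-z-S}-\frac1{W_{\sigma\sigma}-z-tm}\right|
\leq\frac{\EE|S-tm|}{y^2}\leq\frac t{y^2}\,\delta_n+o(1).
\]
As $t<y^2$, this forces $\delta_n\to0$. By symmetry and
Lemma~\ref{lem:degrees},
\[
\EE\,m_n(z)=\EE\,G_{\sigma\sigma}=\EE f(W_{\sigma\sigma})+o(1)\to m.\qedhere
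\]
\end{proof}

\subsection{Concentration of the Stieltjes transform}\label{sec:conc}

\begin{proposition}[Concentration]\label{prop:conc}
For every $\epsilon>0$,
\[
\Pr\bigl(|m_n(z)-\EE\,m_n(z)|\geq\epsilon\bigr)
\leq4\exp\Bigl(-\frac{\epsilon^2y^4N}{q+2}\Bigr).
\]
\end{proposition}

\begin{proof}
Changing one $\xi_\tau$ adds $\pm n^{-1/2}b_\tau b_\tau^\top$ to $W$. If $G'$ is
the new resolvent, then by the resolvent identity $m_n(z)$ changes in modulus by
\[
\frac{|\tr(G-G')|}{N}=\frac{|b_\tau^\top G'G\,b_\tau|}{N\sqrt n}
\leq c:=\frac{q+2}{y^2N\sqrt n}.
\]
There are $k=\binom n{q+2}\leq Nn/(q+2)$ variables, so $kc^2\leq(q+2)/(y^4N)$.
Apply McDiarmid's inequality to the real and imaginary parts of $m_n(z)$, each
with deviation $\epsilon/\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $N\geq n$, the bound in Proposition~\ref{prop:conc} is summable in $n$ for
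every $q\geq0$. By the Borel--Cantelli lemma and Proposition~\ref{prop:mean},
almost surely $m_n(iy)\to m(iy)$ for all rational $y>\sqrt t$. On this event the
continuity theorem gives $\nu_n\to\mu_{\lap}$ weakly. By \eqref{eq:kernel},
$\mu_{W_n}$ has the same limit.
\end{proof}

\end{document}
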